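\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{The Asymptotic PIR Capacity of Optimally Striped Files\\ on Complete Multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) when each file is cut into $P$ blocks, each block is stored on two of $N$ servers, and any two servers share at most $r$ blocks, all from different files. For layouts that fill the complete $r$-multigraph, the capacity as $r\to\infty$ was known at two points: $1/N$ for $P=1$, and $1/2$ for $P=\binom N2$. We address the range in between. Our main result is an upper bound for every layout and every scheme that depends only on $r$ and the number of files. It implies that the best capacity of a full layout tends to exactly $1/k$ as $r\to\infty$, whenever a Steiner system $S(2,k,N)$ with $P$ sets exists. It also implies that the best capacity of a nearly full layout is $(1+o(1))\sqrt P/N$, whenever $r,P\to\infty$ and $P=o(N^2)$. A scheme based on exterior algebra comes within a factor $\sqrt{3/2}+o(1)$ of the capacity of every nearly full layout, for every $r$, provided each server holds $o(\sqrt P)$ blocks of any one file. With a fixed number $t\ge3$ of copies, and blocks of one file sharing at most one server, the best capacity of a nearly full layout is $(1+o(1))\sqrt{\binom t2P}/N$ in the same range of $P$.
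\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one file from a group of servers, none of which may learn which file it is. The \emph{rate} of a scheme is the file size divided by the total download, and the \emph{capacity} is the supremum of the rates. Sun and Jafar \cite{SJ17} found the capacity when every server stores everything.

Systems that keep only two copies of the data have been studied along two lines. In the graph-based model \cite{RTY20,BU19,SGT23}, servers are vertices and each file is an edge. Meel, Kong, Maranzatto, Tamo and Ulukus \cite{Meel25} allowed $r$ files per edge. They showed that a graph scheme which draws equally on both holders of the desired file lifts to the $r$-multigraph at a cost of a factor $2-2^{1-r}$, and they proved an upper bound containing the same factor. Further bounds appear in \cite{Kong25,Ge25,SK26}. For the complete multigraph $K_N^{(r)}$ the capacity has order $1/N$, and it tends to $1/N$ as $r\to\infty$ \cite{JJ20,Kong25}. In the storage-constrained model of Attia, Kumar and Tandon \cite{AKT20}, every file is cut into $\binom N2$ blocks, one for each pair of servers. There the capacity tends to $1/2$, whatever $N$ is.

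The multigraph model shows that these two systems have the same storage. In both, every pair of servers shares $r$ blocks. They differ only in the number $P$ of blocks that make up a file, which is $1$ in the first and $\binom N2$ in the second. Deployed file systems lie in between. They cut a file into a moderate number of blocks, and different files use different servers \cite{GFS,copysets}. We know of no capacity result for this range. The number of blocks in \cite{AKT20} can be reduced by giving all files the same few server sets \cite{WCJ20}, but then most pairs share nothing, and the loss of one pair can damage every file.

This paper determines how much striping helps when the blocks are spread over all pairs. A placement of the blocks is called a \emph{layout}. It is \emph{full} if it uses every edge of $K_N^{(r)}$, and \emph{nearly full} if it uses a fraction $1-o(1)$ of them. Our results are as follows.
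\begin{itemize}
\item Every layout with $M$ files has capacity at most $1/\gamma+1/M$, where $\gamma(\gamma-1)=(2-2^{1-r})M/r$ (Theorem~\ref{thm:upper}). The bound covers nonlinear schemes, and it involves neither $N$ nor $P$.
\item The bound is attained as $r\to\infty$ (Theorem~\ref{thm:design} and Corollary~\ref{cor:main}). If a Steiner system $S(2,k,N)$ exists and $P=\binom N2/\binom k2$, the best full layout has limiting capacity $1/k$. The two known points are $k=N$ and $k=2$. If $P\to\infty$ and $P=o(N^2)$, the best nearly full layout has capacity $(1+o(1))\sqrt P/N$.
\item Little is lost if the layout cannot be chosen (Theorem~\ref{thm:general} and Corollary~\ref{cor:main}). For every $r$, every nearly full layout with $o(\sqrt P)$ blocks of a file per server has capacity between $\sqrt{2/3}-o(1)$ and $1+o(1)$ times
\[
\frac1N\sqrt{\frac{2P}{2-2^{1-r}}}.
\]
The factor of \cite{Meel25} now appears under a square root in both bounds.
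\item For a fixed number $t\ge3$ of copies, if blocks of one file share at most one server, the last two asymptotic statements hold for every $r$ with the value $\sqrt{\binom t2P}/N$ (Theorem~\ref{thm:t}).
\end{itemize}
We do not determine the constant for an arbitrary given layout. With two copies, we also do not determine the best constant for fixed $r$.

Retrieving a striped file differs from multi-message PIR \cite{BU18}, where any $P$ blocks may be requested. If $r\ge P$, such a request can lie on a single pair, which forces rate at most $2/N$ on $K_N^{(r)}$. Here there are only $M$ possible requests, and they are disjoint. This permits higher rates and leaves the converse less to work with. Restricted families of requests were studied for fully replicated storage in \cite{IH26}.

Our converse uses two known steps: the chain rule along an ordering of the servers \cite{AKT20,SGT23,Ge25}, and the halving recursion of \cite{SJ17,Meel25}. The new step is to apply them relative to a growing random set of servers, which produces a differential inequality.

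\section{Problem Formulation}
There are $N$ non-colluding servers, identified with $[N]$. The edges of $K_N^{(r)}$ form the set of \emph{slots} $\cB=\binom{[N]}2\times[r]$. The \emph{holders} of the slot $b=(e,i)$ are the two servers in $e$, and both store its content $W_b$.

\begin{definition}
A \emph{layout} $\cF=(F_1,\ldots,F_M)$ is a list of disjoint $P$-subsets of $\cB$, none of which contains two slots of the same pair. It is \emph{full} if $MP=|\cB|$. Its \emph{degree} $\Delta$ is the largest number of slots of one $F_\theta$ held by one server.
\end{definition}

File $\theta$ consists of the \emph{blocks} $W_b$, $b\in F_\theta$. All blocks are independent and uniform in $\FF_2^L$, and unused slots contain zero. Thus every multigraph of multiplicity at most $r$ is included, and $P=1$ gives the model of \cite{Meel25}. The failure of two servers damages at most a fraction $r/M$ of the files. For given $N$ and $P$, this ratio is smallest for full layouts.

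To retrieve file $\theta$, the user draws queries $\cQ=(Q_1,\ldots,Q_N)$ independently of the blocks. Server $u$ returns an answer $A_u$, which is a function of $Q_u$ and the slots it holds. Writing $W_X=(W_b)_{b\in X}$, we require
\begin{align}
&\textbf{[Reliability]}\quad H(W_{F_\theta}\mid A_{[N]},\cQ)=0,\label{eq:rel}\\
&\textbf{[Privacy]}\quad \text{the distribution of each $Q_u$ does not depend on $\theta$.}\label{eq:priv}
\end{align}
The capacity of the layout is
\[
\sC(\cF)\triangleq\sup\frac{PL}{\sum_{u}H(A_u)},
\]
taken over all $L$ and all schemes.

Asymptotic statements refer to sequences of layouts with $N\to\infty$, along which $r$ may vary freely unless we say otherwise. Such a sequence is \emph{nearly full} if $MP=(1-o(1))|\cB|$.

\section{Lower Bounds on the PIR Capacity}

\subsection{Motivating Examples}\label{sec:examples}
We start from the standard scheme for one block \cite{chor,RTY20,JJ20}. Let $B$ be a set of servers. The user draws a uniform bit for every slot with both holders in $B$, and sends it to both. For the desired slot, one holder receives the opposite bit. Each server in $B$ returns the sum of its slots whose bit is $1$. Adding the answers leaves the desired block. Each server sees uniform bits, and the download is $|B|$ blocks.

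Now let the servers be $\mathbb Z_7$, and let $P=7$. For each $d\in\{1,2,3\}$, store $r$ files on the seven pairs $\{j,j+d\}$. This layout is full. Each triple $\{j,j+1,j+3\}$ contains exactly one block of every file. Running the one-block scheme in all seven triples downloads $21$ blocks and recovers $7$. The rate is $1/3$, compared with the limit $1/7$ for $P=1$. Theorem~\ref{thm:upper} will show that no full layout with $N=P=7$ does better as $r\to\infty$.

A gain is possible without such structure. Take any layout with $P=3$ and $\Delta=1$, and view the blocks as elements of a large field $\FF_q$. Fix points $p_1,\ldots,p_N\in\FF_q^3$ of the projective plane such that no three lines spanned by disjoint pairs are concurrent. For each pair $\{u,v\}$, both servers receive the same uniform vector in $\FF_q^r$, and use it to form linear combinations $y_{uv}$ and $y_{vu}$ of their shared slots. If the pair carries a desired block, the coefficient of that block is increased by $1$ at the smaller server. Server $u$ returns the cross product
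\[
A_u=p_u\times\sum_{v\ne u}y_{uv}\,p_v .
\]
This vector lies in the plane $p_u^\perp$, so it costs two symbols. The answers add up to $\sum_{u<v}(y_{uv}-y_{vu})\,p_u\times p_v$. Only the three desired blocks survive, and their coefficient vectors are independent. The rate is $3/(2N)$. The cancellation is the torque balance familiar from rigidity theory; see \cite{Kalai} for an exterior algebra counterpart.

The next two subsections develop these two examples.

\subsection{Layouts from Designs}
A Steiner system $S(2,k,N)$ is a family of $k$-subsets of $[N]$ covering each pair exactly once. For fixed $k$, one exists for every large $N$ with $(k-1)\mid(N-1)$ and $k(k-1)\mid N(N-1)$ \cite{Wilson}.

\begin{theorem}\label{thm:design}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] If an $S(2,k,N)$ exists and $P=\binom N2/\binom k2$, then some full layout has $\sC(\cF)\ge1/k$.
\item[(b)] If $P\to\infty$ and $P=o(N^2)$, then there are nearly full layouts with $\sC(\cF)\ge(1-o(1))\sqrt P/N$.
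\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:groups}
Let $B_1,\ldots,B_m\subseteq[N]$. Suppose that the blocks of each file can be assigned distinct indices $j$, so that both holders of a block lie in its set $B_j$. Then $\sC(\cF)\ge P/\sum_j|B_j|$.
\end{lemma}

\begin{proof}
Run the one-block scheme independently in every $B_j$. If no desired block is assigned to $j$, flip no bit in that run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
(a) Each of the $P$ sets of the system contains $r\binom k2$ slots. Give one of them to each of $M=r\binom k2$ files, and apply Lemma~\ref{lem:groups}.

(b) Let $q$ be a prime with $q\to\infty$ and $q=o(N)$. The projective plane of order $q$ has $\nu=q^2+q+1$ points and as many lines. Place the servers on the points, with at most $\omega=\lceil N/\nu\rceil$ on each. Let $n_\ell$ be the number of servers on the line $\ell$. Its average is $\bar n=N(q+1)/\nu$, and $\omega=o(\bar n)$.

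Two servers lie on one common line if their points differ, and on $q+1$ common lines otherwise. Hence $\sum_\ell n_\ell^2\le N^2+q\omega N$. Since $\nu\bar n^2\ge N^2$ and $q\omega=o(N)$,
\[
\sum_\ell(n_\ell-\bar n)^2=o(\nu\bar n^2).
\]
So for some $\epsilon\to0$, all but $o(\nu)$ lines satisfy $|n_\ell-\bar n|\le\epsilon\bar n$. Call these lines \emph{typical}. Say that a pair of servers at distinct points \emph{spans} the line through them. Then
\begin{equation}\label{eq:typical}
\text{each typical line is spanned by }(1+o(1))\tbinom N2/\nu\text{ pairs.}
\end{equation}

Fix $\eta>0$ and choose $q\sim(1+\eta)\sqrt P$. Select $P$ typical lines. For each selected line, give every file one slot on a pair spanning it. By \eqref{eq:typical}, this accommodates $(1+o(1))r\binom N2/\nu$ files, which fill a fraction $(1+\eta)^{-2}+o(1)$ of the slots. Since $\sum_\ell n_\ell=N(q+1)$, Lemma~\ref{lem:groups} gives rate at least $P/(N(q+1))$. Let $\eta$ tend to zero sufficiently slowly.
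\end{proof}

\subsection{General Scheme for Layouts of Small Degree}

\begin{theorem}\label{thm:general}
For all layouts with $\Delta=o(\sqrt P)$, and all $r\ge1$,
\[
\sC(\cF)\ge\left(\sqrt{\tfrac23}-o(1)\right)\frac1N\sqrt{\frac{2P}{2-2^{1-r}}}.
\]
\end{theorem}

The scheme replaces the cross product by a product in $\Lambda^3\FF_q^n$. Decoding relies on a theorem of Abo, Ottaviani and Peterson \cite[Theorem~1.5]{AOP}. It provides a function $s(n)\sim n^2/18$ with the following property. For $n\ge10$ and $s\le s(n)$, the $s$-th secant variety of the Grassmannian of $3$-dimensional subspaces of $\mathbb C^n$ has the expected dimension $\min\{s(3n-8),\binom n3\}-1$.

\begin{lemma}\label{lem:wedge}
There is a function $m(n)\sim n^2/6$ such that the following holds for all large $n$ and all primes $q$ sufficiently large in terms of $n$. Let $m\le m(n)$. Let $x_j,y_j\in\FF_q^n$ and $\Gamma_j\in\FF_q^{n\times(n-3)}$, $j\in[m]$, be independent and uniform. Then, with probability at least $1-1/n$, the map
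\begin{equation}\label{eq:wedge}
(z_1,\ldots,z_m)\mapsto\sum_jx_j\wedge y_j\wedge\Gamma_jz_j,\qquad z_j\in\FF_q^{n-3},
\end{equation}
is injective.
\end{lemma}

\begin{proof}
Let $s=\min\{s(n),\lfloor\binom n3/(3n-8)\rfloor\}\sim n^2/18$, and put $m(n)=3s$. It suffices to treat $m=m(n)$. Let $V=\mathbb C^n$. The tangent space to the cone over the Grassmannian at $a\wedge b\wedge c$ is
\[
a\wedge b\wedge V+b\wedge c\wedge V+c\wedge a\wedge V,
\]
and has dimension $3n-8$. By the cited theorem and Terracini's lemma \cite[Theorem~2.2]{AOP}, the tangent spaces at $s$ general points form a direct sum. If $V'$ is a complement of $\langle a,b,c\rangle$, the tangent space contains the direct sum of $a\wedge b\wedge V'$, $b\wedge c\wedge V'$ and $c\wedge a\wedge V'$, each of dimension $n-3$. So \eqref{eq:wedge} is injective for some choice over $\mathbb C$.

One maximal minor of the map is therefore a nonzero integer polynomial in the entries of the $x_j,y_j,\Gamma_j$. It stays nonzero modulo every large prime. The Schwartz--Zippel lemma finishes the proof.
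\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Set
\[
w=\frac1{1-2^{-r}},\qquad \delta=\frac1{\lceil(\Delta\sqrt P)^{1/2}\rceil},\qquad\mu=\delta^2P.
\]
Then $\Delta\delta\to0$ and $\mu\to\infty$. Let $n$ be least with $m(n)\ge w\mu+\mu^{2/3}+2$, so that $n\sim\sqrt{6w\mu}$. Take $q$ as in Lemma~\ref{lem:wedge}. We first describe one round, which may fail, and then remove the failures.

In a round, each slot $(e,i)$ supplies two \emph{packets} $W^0_{e,i},W^1_{e,i}\in\FF_q^{n-3}$. Let $E_\theta$ be the set of pairs carrying desired blocks, and let $(e,i(e))$ be the desired slot on $e\in E_\theta$. All random choices below are independent.
\begin{enumerate}
\item The user puts each server into a set $Z$ with probability $\delta$, and draws a uniform $p_u\in\FF_q^n$ for each server $u$.
\item For each pair $e=\{u,v\}$, the user draws a uniform matrix $\Gamma_e\in\FF_q^{n\times(n-3)}$, a uniform nonzero $c_e\in\{0,1\}^r$ and a uniform bit $\sigma_e$. The ordered pair $(u,v)$ gets the \emph{label} $(p_v,\Gamma_e,c_e,\sigma_e)$, and $(v,u)$ gets $(p_u,\Gamma_e,c_e,\sigma_e)$.
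\item A pair $e\in E_\theta$ has \emph{weight} $2$ if $c_e$ is the unit vector at $i(e)$, and weight $1$ otherwise. It is \emph{served} if $e\subseteq Z$ and no other pair of $E_\theta$ inside $Z$ meets it. The labels of each served pair $e=\{u,v\}$, $u<v$, are changed as follows.
\begin{itemize}
\item For weight $1$, flip coordinate $i(e)$ of $c_e$ in the label of $(v,u)$.
\item For weight $2$, flip $\sigma_e$ in the label of $(v,u)$. In each of the two labels, also replace the first two components by a fresh uniform vector and matrix.
\end{itemize}
\item Servers outside $Z$ receive and return nothing. A server $u\in Z$ receives $Z$, $p_u$ and the final labels $(p_{uv},\Gamma_{uv},c_{uv},\sigma_{uv})$ of $(u,v)$ for $v\in Z\setminus\{u\}$. It returns
\[
A_u=p_u\wedge\sum_{v\in Z\setminus\{u\}}p_{uv}\wedge\Gamma_{uv}\Big(\sum_{i=1}^rc_{uv}(i)\,W^{\sigma_{uv}}_{\{u,v\},i}\Big).
\]
\end{enumerate}
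The answer lies in $p_u\wedge\Lambda^2\FF_q^n$, so it is sent as $\binom{n-1}2$ symbols. The use of the $2^r-1$ nonempty sums follows \cite{SJ17,Meel25}. For $r=1$, both holders contribute equally to a served block, as in the symmetric retrieval property of \cite{Meel25}.

\emph{Privacy:} Fix $\theta$ and $Z$, which determine the served pairs. Step 3 acts on $c_e$ by a permutation of the nonzero binary vectors. So the vectors $c_{uv}$ seen by server $u$ are independent and uniform. Given all the $c_e$, the vector $p_u$ and the other components of the labels seen by $u$ are also independent and uniform. Since $Z$ does not depend on $\theta$, condition \eqref{eq:priv} holds.

\emph{Decoding one round:} The user adds the answers. A pair with unchanged labels contributes nothing, because $p_u\wedge p_v=-p_v\wedge p_u$. A served pair with desired slot $b$ contributes
\[
\pm\,p_u\wedge p_v\wedge\Gamma_eW_b^{\sigma_e}
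\qquad\text{or}\qquad
p_u\wedge p_{uv}\wedge\Gamma_{uv}W_b^{\sigma_e}+p_v\wedge p_{vu}\wedge\Gamma_{vu}W_b^{1-\sigma_e},
\]
according to whether its weight is $1$ or $2$. The served pairs are disjoint. Hence, given $Z$ and all $c_e,\sigma_e$, the vectors and matrices in these terms are independent and uniform. If the served pairs have total weight at most $m(n)$, Lemma~\ref{lem:wedge} shows that all these packets are recovered with probability at least $1-1/n$.

Fix $e\in E_\theta$, and condition on $c_e$ and on $e\subseteq Z$. Then $e$ fails to be served with probability at most $2\Delta\delta$. Let $Y$ be the total weight of the pairs of $E_\theta$ that lie in $Z$ and are disjoint from $e$. A weight has mean $1+1/(2^r-1)=w$, and only intersecting pairs are correlated. Therefore
\[
\EE Y\le w\mu,\qquad\operatorname{Var}Y\le4\mu(1+2\Delta\delta).
\]
By Chebyshev's inequality, $Y+2\le m(n)$ with probability $1-o(1)$. So the expected number of packets recovered from each desired block is at least $(1-o(1))\delta^2w$, uniformly in $\theta$ and $e$.

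\emph{Reliability:} The randomness of a round can be taken uniform on a finite set $\Omega$ that does not depend on $\theta$. Run $|\Omega|$ rounds, assigning the elements of $\Omega$ to them by a secret uniform bijection. Each server sees a uniformly ordered copy of a multiset of queries that does not depend on $\theta$, so privacy is preserved.

The number of packets recovered from a desired block is now deterministic. Let $a$ be its minimum over all blocks of all files, so $a\ge(1-o(1))\delta^2w|\Omega|$. Let each slot consist of $a$ packets over an extension field $\FF_{q^h}$. When answering, the servers expand them into $2|\Omega|$ packets with a Reed--Solomon code, two for each round. The rounds are linear, so they work over the extension. Any $a$ coded packets determine a block, which gives \eqref{eq:rel}. The loss from embedding binary blocks vanishes as $h\to\infty$.

\emph{Rate:} The download is $|\Omega|\delta N\binom{n-1}2$ symbols, and a file has $Pa(n-3)$ symbols. The rate is at least
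\[
(1-o(1))\frac{2P\delta w}{Nn}=(1-o(1))\sqrt{\frac23}\cdot\frac{\sqrt{wP}}N .\qedhere
\]
\end{proof}

\section{An Upper Bound on the PIR Capacity}

\begin{theorem}\label{thm:upper}
Every layout with $M$ files and multiplicity $r$ satisfies
\[
\sC(\cF)\le\frac1\gamma+\frac1M,\qquad\text{where $\gamma>1$ and }\ \gamma(\gamma-1)=(2-2^{1-r})\frac Mr .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] If an $S(2,k,N)$ exists and $P=\binom N2/\binom k2$, then
\[
\frac1k\le\max_{\cF\ \mathrm{full}}\sC(\cF)\le\frac1{k(1-2^{-r})}+\frac1{r\binom k2}.
\]
In particular, the maximum tends to $1/k$ as $r\to\infty$.
\item[(b)] If $P=o(N^2)$, all nearly full layouts satisfy
\[
\sC(\cF)\le\frac{1+o(1)}N\sqrt{\frac{2P}{2-2^{1-r}}}.
\]
If $r,P\to\infty$, some nearly full layouts attain this bound. For every $r$, all those with $\Delta=o(\sqrt P)$ attain it within a factor $\sqrt{3/2}+o(1)$.
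\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $M=r\binom k2$. So $\gamma(\gamma-1)=(1-2^{-r})k(k-1)$, which gives $\gamma\ge(1-2^{-r})k$. In (b), $M/r\sim N^2/(2P)\to\infty$. So $\gamma\sim\sqrt{(2-2^{1-r})M/r}=o(M)$. The lower bounds are Theorems~\ref{thm:design} and~\ref{thm:general}.
\end{proof}

\begin{remark}
The proof below uses the total length of a file, but not the lengths of its blocks. Theorem~\ref{thm:upper} therefore holds for any uncoded storage of $M$ equally long files in which each bit is on exactly two servers, and any two servers share bits of at most $r$ files.
\end{remark}

\begin{remark}
For $P=1$, fixed $r$ and $N\to\infty$, part (b) bounds $N$ times the capacity of $K_N^{(r)}$ by $(1-2^{-r})^{-1/2}+o(1)$. The corresponding constant in \cite{Meel25,Kong25} is $(1-2^{-r})^{-1}$. For $r=1$, the constant $1/(e-2)$ of \cite{Ge25} is slightly better than our $\sqrt2$.
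\end{remark}

Fix a scheme. For $X\subseteq\cB$, define
\[
h_u(X)\triangleq\frac1LH(A_u\mid W_{\cB\setminus X},Q_u),\qquad D\triangleq\sum_uh_u(\cB).
\]
The rate is at most $P/D$. By \eqref{eq:priv}, $h_u$ does not depend on $\theta$. As the queries are independent of the blocks, $Q_u$ may be replaced by $\cQ$ in this definition. Also, $h_u(\emptyset)=0$, and $h_u(X)$ depends only on the slots of $X$ held by $u$. For $b\notin X$,
\[
L\big[h_u(X\cup\{b\})-h_u(X)\big]=H(W_b)-H(W_b\mid A_u,Q_u,W_{\cB\setminus(X\cup\{b\})}).
\]
This is nonnegative and nonincreasing in $X$, so $h_u$ is monotone and submodular. In particular, for disjoint sets $Y_1,Y_2,\ldots$,
\begin{equation}\label{eq:removal}
\sum_i\big[h_u(X)-h_u(X\setminus Y_i)\big]\le h_u(X)-h_u\Big(X\setminus\bigcup_iY_i\Big).
\end{equation}

The theorem rests on the next lemma, whose proof allows any number of holders per slot. Given a linear order of the servers, write $X^u$ for the set of slots in $X$ whose last holder is $u$.

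\begin{lemma}\label{lem:seed}
Fix a linear order of the servers and an initial segment $\cI$. Let $T$ be the set of slots with at most one holder outside $\cI$. For each slot $b\notin T$, let $J_b\subseteq\cB\setminus T$ contain $b$ and no other block of the same file. Put
\[
R=\sum_{u\in\cI}\big[h_u(\cB)-h_u(T^u)\big],\qquad
\xi_b=\sum_{u\notin\cI}\big[h_u(T\cup J_b)-h_u\big(T\cup(J_b^u\setminus\{b\})\big)\big].
\]
Then
\begin{equation}\label{eq:seed}
P-\frac DM\le R+\frac1M\sum_{b\notin T}\xi_b .
\end{equation}
\end{lemma}

\begin{proof}
Let the user request file $\theta$. Set $U=T\cup\bigcup_{b\in F_\theta\setminus T}J_b$, which contains $F_\theta$. Then
\begin{align}
L\sum_uh_u(U)&\ge H(A_{[N]}\mid W_{\cB\setminus U},\cQ)\notag\\
&=PL+H(A_{[N]}\mid W_{\cB\setminus U},W_{F_\theta},\cQ)\label{eq:s1}\\
&\ge PL+L\sum_uh_u(U^u\setminus F_\theta).\label{eq:s2}
\end{align}
Here \eqref{eq:s1} uses \eqref{eq:rel}. For \eqref{eq:s2}, apply the chain rule from the last server to the first. In the term of $u$, condition also on all slots held by later servers. These slots and $\cQ$ determine the later answers.

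Let $X_u=T^u\cup\bigcup_{b\in F_\theta\setminus T}(J_b^u\setminus\{b\})$. By the choice of the $J_b$, we have $U^u\setminus F_\theta=X_u\setminus F_\theta$ and $X_u\cap F_\theta=T^u\cap F_\theta$. Submodularity gives
\[
h_u(X_u)-h_u(U^u\setminus F_\theta)\le h_u(T^u)-h_u(T^u\setminus F_\theta)\triangleq\ell_{u,\theta}.
\]
Consequently,
\[
P\le\sum_u\big[h_u(U)-h_u(X_u)\big]+\sum_u\ell_{u,\theta}.
\]
For $u\in\cI$, the bracket is at most $h_u(\cB)-h_u(T^u)$. For $u\notin\cI$, the slots of $T$ held by $u$ are exactly those of $T^u$, so $h_u(X_u)=h_u(T\cup X_u)$. Add the sets $J_b$, $b\in F_\theta\setminus T$, to $T\cup X_u$ one at a time. By submodularity, adding $J_b$ increases $h_u$ by at most the term of $u$ in $\xi_b$. Thus
\[
P\le R+\sum_{b\in F_\theta\setminus T}\xi_b+\sum_u\ell_{u,\theta}.
\]
Average over $\theta\in[M]$. The sets $F_\theta$ are disjoint, every $\xi_b$ is nonnegative, and $\sum_\theta\ell_{u,\theta}\le h_u(\cB)$ by \eqref{eq:removal}. This gives \eqref{eq:seed}.
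\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Give the servers independent uniform times $\tau_u\in[0,1]$, and order them by time. For $s\in[0,1)$, let $\cI=\{u:\tau_u<s\}$. Let $\cB_u(s)$ be the set of slots that $u$ shares with servers $v\ne u$ having $\tau_v<s$. Define the polynomial
\[
\Phi(s)=\sum_u\EE\,h_u(\cB_u(s)),
\]
which satisfies $\Phi(0)=0$. We express the expectation of each term of \eqref{eq:seed} through $\Phi$.

For $u\in\cI$ we have $T^u=\cB_u(\tau_u)$. For fixed $x$, the set $\cB_u(x)$ is independent of $\tau_u$. Hence $\EE R=\int_0^s(D-\Phi(x))\,dx$. Put
\begin{equation}\label{eq:y}
y(s)=P-\frac DM-\int_0^s(D-\Phi(x))\,dx .
\end{equation}

For $0\le j\le r$, let $J_{uv}$ be a uniform $j$-subset of the $r$ slots of $\{u,v\}$, and set
\[
G_j(s)=\sum_u\sum_{v\ne u}\EE\big[h_u(\cB_u(s)\cup J_{uv})-h_u(\cB_u(s))\ \big|\ \tau_v\ge s\big].
\]
Then $G_0=0$. Moreover, $\EE h_u(\cB_u(s))$ is a multilinear function of the $N-1$ probabilities $\Pr[\tau_v<s]$, each equal to $s$. Differentiating it gives
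\begin{equation}\label{eq:russo}
G_r(s)=\Phi'(s)=y''(s).
\end{equation}

Fix $j\in[r]$. For $b\notin T$, let $J_b$ consist of $b$ and $j-1$ other slots of the same pair, chosen uniformly. This is allowed in Lemma~\ref{lem:seed}, since a file has at most one block on a pair. If the holders of $b$ are $u$ and $v$, with $u$ last, then
\[
\xi_b=\big[h_u(T\cup J_b)-h_u(T)\big]+\big[h_v(T\cup J_b)-h_v(T)\big]
-\big[h_u(T\cup(J_b\setminus\{b\}))-h_u(T)\big].
\]
The slots of $\{u,v\}$ lie outside $T$ exactly when $u,v\notin\cI$, which has probability $(1-s)^2$. Given this event, the slots of $T$ held by $u$ are those of $\cB_u(s)$, and likewise for $v$. Each of $u,v$ is last with probability $1/2$, independently of $\cI$. Finally, if $b$ is uniform among the $r$ slots of the pair, then $J_b$ is a uniform $j$-subset and $J_b\setminus\{b\}$ is a uniform $(j-1)$-subset. Taking expectations in \eqref{eq:seed} therefore gives
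\[
y(s)\le\frac rM(1-s)^2\Big(G_j(s)-\frac12G_{j-1}(s)\Big).
\]
Multiply by $2^{j-r}$ and sum over $j\in[r]$. The right side telescopes, and the multipliers add up to $2-2^{1-r}$. With \eqref{eq:russo}, we obtain
\begin{equation}\label{eq:ode}
(1-s)^2y''(s)\ge\gamma(\gamma-1)\,y(s),\qquad0\le s<1 .
\end{equation}

Let $\psi(s)=(1-s)^\gamma y'(s)+\gamma(1-s)^{\gamma-1}y(s)$. By \eqref{eq:ode},
\[
\psi'(s)=(1-s)^{\gamma-2}\big[(1-s)^2y''(s)-\gamma(\gamma-1)y(s)\big]\ge0 .
\]
Since $y$ is a polynomial and $\gamma>1$, we have $\psi(s)\to0$ as $s\to1$. Hence $\psi(0)\le0$. By \eqref{eq:y}, this reads $\gamma(P-D/M)\le D$, that is, $P/D\le1/\gamma+1/M$.
\end{proof}

\section{More Than Two Copies}
Fix $t\ge3$ and put $\beta=\binom t2$. The slots are now $\cB=\binom{[N]}t\times[r]$, each with $t$ holders. In a layout we require that two blocks of the same file have at most one common holder. For $t=2$ this is the condition used so far. All other definitions are unchanged.

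\begin{theorem}\label{thm:t}
Let $t\ge3$ be fixed, $r\ge1$, $P\to\infty$ and $P=o(N^2)$.
\begin{enumerate}
\item[(a)] All layouts with $\Delta=o(\sqrt P)$ have $\sC(\cF)\ge(\sqrt{2/3}-o(1))\sqrt{\beta P}/N$.
\item[(b)] Some nearly full layouts have $\sC(\cF)\ge(1-o(1))\sqrt{\beta P}/N$.
\item[(c)] All nearly full layouts have $\sC(\cF)\le(1+o(1))\sqrt{\beta P}/N$.
\end{enumerate}
\end{theorem}

Part (b) uses the Pippenger--Spencer theorem \cite{PS89} in the form proved by Kahn \cite{Kahn96}. It states that if a hypergraph has edges of bounded size, degrees at most $d$ and codegrees $o(d)$, then its edges can be partitioned into $(1+o(1))d$ matchings.

\begin{proof}
(a) Split each block into $\beta$ equal parts, and assign one part to each pair of its holders. Let every server ignore the parts not assigned to it. This gives a two-copy layout with $\beta P$ blocks per file, on distinct pairs, and with degree at most $(t-1)\Delta$. Apply Theorem~\ref{thm:general}.

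(b) Fix $\eta>0$. Place the servers in a projective plane as in the proof of Theorem~\ref{thm:design}(b), with $q\sim(1+\eta)\sqrt{\beta P}$. Call a $t$-set of servers \emph{good} if its pairs span $\beta$ distinct typical lines. By \eqref{eq:typical}, a fraction $1-o(1)$ of all pairs span typical lines. A fraction $O(\nu\bar n^3/N^3)=O(1/q)$ of all triples lie on a typical line. So a fraction $1-o(1)$ of the $t$-sets are good.

Form a hypergraph whose vertices are the lines. Each good $t$-set gives one edge, consisting of the $\beta$ lines it spans. By \eqref{eq:typical}, the degrees are at most some $d\sim\beta\binom Nt/\nu$. Two given lines are spanned either by disjoint pairs, or by pairs sharing a server at the intersection point. So the codegrees are
\[
O(\bar n^4N^{t-4}+\omega\bar n^2N^{t-3})=o(d).
\]
Repeated edges are harmless, since we may add a new vertex to each edge. Hence the $(1-o(1))d\nu/\beta$ edges split into $(1+o(1))d$ matchings. Each matching has at most $\nu/\beta\sim(1+\eta)^2P$ edges. It follows that $(1-o(1))d$ of them have at least $P$ edges.

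From each such matching keep $P$ edges, and store $r$ files on the corresponding $t$-sets. Two of these sets share at most one server, since they span no common line. The layout fills a fraction $(1+\eta)^{-2}+o(1)$ of the slots. After splitting the blocks as in (a), the $\beta P$ parts of a file lie on distinct lines. Lemma~\ref{lem:groups} gives rate $\beta P/(N(q+1))$. Let $\eta$ tend to zero sufficiently slowly.

(c) For $V\subseteq[N]$, let $\cB[V]$ be the set of slots with all holders in $V$. For $0\le i<N$, put
\[
f_i=\sum_u\EE\,h_u(\cB[\{u\}\cup V_{u,i}]),
\]
where $V_{u,i}$ is a uniform $i$-subset of $[N]\setminus\{u\}$. Put $f_i=D$ for $i\ge N$. The increments $g_i=f_i-f_{i-1}$, $i\ge1$, are nonnegative and add up to $D$.

Apply Lemma~\ref{lem:seed} to a uniform order, with $|\cI|=k$ and $t\le k\le N$. If $b\notin T$ has holder set $e$, take $J_b=\cB[\cI\cup e]\setminus T$. Every slot of $J_b$ has at least two holders in $e$, so this choice is allowed. First,
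\[
\EE R=\frac1N\sum_{i=0}^{k-1}(D-f_i)=\frac1N\sum_{i\ge1}g_i\min(i,k).
\]

Next, take $b$ uniform in $\cB$, and condition on $|e\setminus\cI|=j\ge2$. Let $u_1,\ldots,u_j$ be the servers of $e\setminus\cI$ in order. The sets $T\cup J_b$ and $T\cup J_b^{u_a}$ agree, on the slots held by $u_a$, with $\cB[\cI\cup e]$ and $\cB[\cI\cup\{u_1,\ldots,u_a\}]$ respectively. If $b$ were not deleted in the definition of $\xi_b$, its mean would thus be
\[
\frac1N\sum_{a=1}^j(f_{k+j-1}-f_{k+a-1})=\frac1N\sum_{a=1}^{j-1}a\,g_{k+a}.
\]
Deleting $b$ adds $h_u(\cB[V])-h_u(\cB[V]\setminus\{b\})$, where $u=u_j$ and $V=\cI\cup e$. Put $v=u_{j-1}$. Given $(V,u,v)$, the slot $b$ is uniform among the slots of $\cB[V]$ held by both $u$ and $v$. There are $r\binom{k+j-2}{t-2}\ge k$ of them. By \eqref{eq:removal}, their deletion costs add up to at most $h_u(\cB[V])-h_u(\cB[V\setminus\{v\}])$, whose mean is $g_{k+j-1}/N$. So deleting $b$ adds at most $g_{k+j-1}/(kN)$ on average.

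With $P'=|\cB|/M\sim P$, inequality \eqref{eq:seed} now gives
\begin{equation}\label{eq:discrete}
N\Big(P-\frac DM\Big)\le\sum_{i\ge1}g_i\min(i,k)+\Big(1+\frac1k\Big)P'\sum_{a=1}^{t-1}a\,g_{k+a}.
\end{equation}
This also holds for $k>N$, where it coincides with the case $k=N$.

Let $z=\sqrt{\beta P'}$, $\lambda=1-1/z$ and $k_0=\lceil\sqrt z\,\rceil$. Eventually $k_0\ge t$. Average \eqref{eq:discrete} over $k\ge k_0$ with the weights $\lambda^{k-k_0}/z$. For $i\le k_0$, the coefficient of $g_i$ is at most $k_0$. For $i=k_0+x$ with $x\ge1$, it is at most
\[
k_0+z(1-\lambda^x)+\Big(1+\frac1{k_0}\Big)\frac{\beta P'}z\lambda^{x-t}
\le k_0+\Big(1+\frac1{k_0}\Big)\lambda^{-t}z=(1+o(1))z .
\]
Hence $P/D\le(1+o(1))z/N+1/M$. Finally, $1/M=O(P/N^t)=o(z/N)$, which proves (c).
\end{proof}

\end{document}
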